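# A sharp alternative theorem for strictly feasible complementarity problems of $P_*$-type and a Hadamard condition for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotone maps, $P_*$-maps and several of their relatives are defined by inequalities among the products $(x_i-y_i)(f_i(x)-f_i(y))$. For each of these classes, a strictly feasible continuous complementarity problem is solvable. We determine all conditions with this property among those that are symmetric and monotone in the products, allowing the condition to weaken with the distance from the origin. In every dimension $n\ge2$, the criterion is the vanishing of a capacity computed from a planar section of the condition. In particular, a nondecreasing bound $\tau(r)$ for the $P_*$-constant on $[0,r]^n$ guarantees solvability under strict feasibility if and only if $\int^\infty dr/(1+\tau(r))=\infty$. For quasi-$P_*^M$-maps the threshold is lower: sublinear growth suffices and linear growth does not. Finally, a strictly feasible generalized variational inequality over a product of convex sets is shown to be solvable when its two maps form a locally injective, locally $P_*$ pair and an associated length metric is complete.

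*Keywords:* Complementarity problem; Generalized variational inequality; Strict feasibility; $P_*$-map; Quasi-$P_*^M$-map; Hadamard's condition

## 1. Introduction

Given continuous maps $f,g:\mathbb R^n\to\mathbb R^n$ and a closed convex set $K$, the generalized variational inequality $\mathrm{GVI}(K,f,g)$ asks for a point $x$ with

$$g(x)\in K,\qquad (y-g(x))^Tf(x)\ge0\quad\text{for all }y\in K; \tag{1}$$

see Pang and Yao [16]. When $g$ is the identity we write $\mathrm{VI}(K,f)$. When also $K=\mathbb R^n_+$, this is the complementarity problem $\mathrm{NCP}(f)$:

$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0. \tag{2}$$

Problem (2) is *strictly feasible* if $f(u)>0$ for some $u\ge0$.

A long line of work asks when strict feasibility implies solvability. The implication holds for monotone maps [15], pseudo-monotone maps [9] and quasi-monotone maps [6]. The exceptional families of Smith [20] and Isac et al. [8] led to proofs for nonlinear $P_*$-maps [21], for quasi-$P_*$-maps and $P(\tau,\alpha,\beta)$-maps [22], and for the quasi-$P_*^M$-maps of Zhao and Yuan [24]. The last paper is the starting point of this one. Compactness of the solution set for $P_*$-maps is treated in [23].

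These results enlarge the class of admissible maps, but they do not say where the enlargement must stop. It stops before the $P$-functions (cf. [15]). For example, $f(x)=(1+x_1,\;x_1-e^{-x_2})$ has $P$-matrix Jacobians and gives a strictly feasible problem with no solution. Every $P$-matrix has a finite $P_*$-constant, or handicap [11], so what goes wrong here is the growth of that constant at infinity.

The results above keep the constant fixed, and recent work on the handicap [3,12] concerns linear problems. Other results on $P$- and $P_0$-functions assume a properness condition [10], or use global inversion theorems to obtain solvability for every constant shift of $f$ [13].

Our first aim is to locate the boundary exactly. We consider every symmetric, monotone condition on the products $(x_i-y_i)(f_i(x)-f_i(y))$ and give a necessary and sufficient criterion for it to make strict feasibility imply solvability. The usual proof compares a distant point with the strictly feasible point once. We connect the two by a chain of auxiliary variational inequalities, and spend part of the feasibility margin at each scale.

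Our second aim is an existence theorem for (1) in the manner of Hadamard [5], with a local hypothesis and a completeness condition. Unlike the alternative theorem of [24], it does not assume that truncated problems are solvable.

Section 2 proves the criterion. Section 3 evaluates it for $P_*$-maps with growing constants and treats quasi-$P_*^M$-maps. Section 4 deals with problem (1), and Section 5 concludes.

## 2. Alternative theorem

In Sections 2 and 3, $n\ge2$ and $f:\mathbb R^n_+\to\mathbb R^n$ is continuous. We write $t^\pm=\max(\pm t,0)$ and $Q_r=[0,r]^n$, and $\|\cdot\|$ is the Euclidean norm. The vector $a(x,y)$ has the entries

$$a_i(x,y)=(x_i-y_i)(f_i(x)-f_i(y)).$$

**Definition 2.1.** A *product condition* is a family $C=(C_r)_{r>0}$ of subsets of $\mathbb R^n$ such that

1. $0\in C_r\subset C_{r'}$ whenever $r\le r'$;
2. $C_r+\mathbb R^n_+\subset C_r$;
3. each $C_r$ is invariant under permutations of the coordinates.

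The map $f$ *satisfies* $C$ if $a(x,y)\in C_r$ for all $r>0$ and $x,y\in Q_r$. The *gauge* of $C$ is

$$\psi(r,t)=\sup\{m\ge0:(t,-m,0,\dots,0)\in C_r\}\in[0,\infty],\qquad t\ge0.$$

The gauge is nondecreasing in both variables. For a nondecreasing function $\tau\ge0$, the two main examples are

$$\sum_i a_i^-\le(1+\tau(r))\sum_i a_i^+, \tag{3}$$

$$\sum_i a_i+\tau(r)\max_i a_i\ge0. \tag{4}$$

For constant $\tau$, condition (3) defines the $P_*$-maps, with $\tau=4\kappa$ in the notation of [11]. Condition (4) is the inequality from which quasi-$P_*^M$-maps are derived in [24], and it implies (3). Both have the gauge $(1+\tau(r))t$.

**Definition 2.2.** A *chain from* $r>0$ consists of radii $r=r_0<r_1<\dots<r_N$ and weights $h_1,\dots,h_N\ge0$. Its *cost* is

$$\sum_{l=1}^N\frac{\psi(r_l,h_l^2)}{r_l-r_{l-1}}.$$

The *capacity* $\operatorname{cap}(r)$ is the infimum of the costs of chains from $r$ with total weight $1$. The gauge is *parabolic* if $\operatorname{cap}(r)=0$ for every $r>0$.

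The terminology is borrowed from potential theory. Note that reducing the weights never increases the cost.

Let $B\subset\mathbb R^n_+$ be a closed box. We call a pair $(x,w)$ *admissible for* $B$ if $x\in B$ and

$$(x_i-y_i)(w_i-f_i(x))\ge0\quad\text{for all }y\in B\text{ and all }i.$$

Thus $(x,f(x))$ is admissible for every box containing $x$, and $x$ solves (2) exactly when $(x,0)$ is admissible for $\mathbb R^n_+$. We use three facts.

- **(A1)** If $(x,w)$ and $(x',w')$ are admissible for boxes that both contain $x$ and $x'$, then $a_i(x,x')\le(x_i-x_i')(w_i-w_i')$ for all $i$.
- **(A2)** If $B$ is nonempty and compact and $\ell:B\to\mathbb R^n$ is continuous, then some pair $(x,\ell(x))$ is admissible for $B$.
- **(A3)** If $(x,w)$ is admissible for $B\cap Q_r$ and $\|x\|_\infty<r$, then it is admissible for $B$.

Fact (A1) follows by adding the two defining inequalities, and (A3) follows from convexity. Fact (A2) is the theorem that a continuous variational inequality on a compact convex set has a solution [7], applied to $f-\ell$.

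The next lemma is the main step.

**Lemma 2.1.** *Let $f$ satisfy $C$. Let $u\ge0$, $v=f(u)>0$ and $\sigma=\min_iv_i$. Suppose that radii $\|u\|_\infty\le r_0<\dots<r_N$, vectors $h^1,\dots,h^N\in\mathbb R^n_+$ and numbers $\delta_1,\dots,\delta_N>0$ have the following properties:*

*(i) $\sum_lh_i^l=\sqrt{u_iv_i}$ for every $i$, and $\delta:=\sum_l\delta_l<\sigma$;*

*(ii) for each $l$, replacing any one entry of $((h_1^l)^2,\dots,(h_n^l)^2)$ by $-\delta_l(r_l-r_{l-1})$ gives a vector outside $C_{r_l}$.*

*If $(x^*,0)$ is admissible for $Q_R$ and $\|x^*\|_\infty=R>r_N$, then*

$$\psi(R,0)\ge(\sigma-\delta)(R-r_N). \tag{5}$$

**Proof.** Let $I=\{i:x_i^*>u_i\}$ and let $J$ be its complement. For $i\in I$ we have $x_i^*>0$, and for $j\in J$ we have $x_j^*<R$. Hence

$$f_i(x^*)\le0\quad(i\in I),\qquad f_j(x^*)\ge0\quad(j\in J). \tag{6}$$

Let $B$ be the box with opposite corners $u$ and $x^*$. For $j\in J$, put $c_j=\sqrt{v_j/u_j}$ if $u_j>0$, and $c_j=1$ otherwise. In the latter case the $j$th coordinate vanishes on $B$.

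We construct pairs $(x^l,w^l)$ admissible for $B$, with $x^l\in Q_{r_l}$, starting from $(x^0,w^0)=(u,v)$. Given $(x,w)=(x^{l-1},w^{l-1})$, define

$$\ell_i(y)=w_i-\delta_l\frac{y_i-x_i}{r_l-x_i}\quad(i\in I),\qquad
\ell_j(y)=w_j-c_j^2(y_j-x_j)-2c_jh_j^l\quad(j\in J).$$

By (A2), there is a pair $(x^l,w^l)$ admissible for $B\cap Q_{r_l}$ with $w^l=\ell(x^l)$. Put $\Delta=x^l-x$. By (A1),

$$a_j(x^l,x)\le-c_j^2\Delta_j^2-2c_jh_j^l\Delta_j\le(h_j^l)^2\quad(j\in J),$$

$$a_i(x^l,x)\le-\frac{\delta_l\Delta_i^2}{r_l-x_i}\le0\quad(i\in I).$$

If $x_i^l=r_l$ for some $i\in I$, then $a_i(x^l,x)\le-\delta_l(r_l-r_{l-1})$. Since $a(x^l,x)\in C_{r_l}$, this contradicts (ii) and property 2 of Definition 2.1. For $j\in J$ we have $x_j^l\le u_j<r_l$. So $\|x^l\|_\infty<r_l$, and (A3) shows that $(x^l,w^l)$ is admissible for $B$.

Each step lowers $w_i$, $i\in I$, by at most $\delta_l$. Therefore $w_i^N\ge\sigma-\delta$. For $j\in J$ with $u_j>0$, summing the steps gives

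$$w_j^N=v_j-c_j^2(x_j^N-u_j)-2c_j\sqrt{u_jv_j}=-c_j^2x_j^N\le0.$$

Now apply (A1) to $(x^N,w^N)$ and $(x^*,f(x^*))$. We have $x_j^N\ge x_j^*$ on $J$ and $x_i^N\le x_i^*$ on $I$. By (6),

$$a_j(x^N,x^*)\le0\quad(j\in J),\qquad a_i(x^N,x^*)\le-(\sigma-\delta)(x_i^*-x_i^N)\quad(i\in I).$$

Some $i\in I$ has $x_i^*=R$. Thus $C_R$ contains a nonpositive vector with an entry at most $-(\sigma-\delta)(R-r_N)$. Properties 2 and 3 of Definition 2.1 give (5). □

When cheap chains do not exist, their minimal cost supplies a counterexample.

**Lemma 2.2.** *If the gauge of $C$ is not parabolic, there is a $C^\infty$ map*

$$f(x)=(1+x_1,\ f_2(x_1,x_2),\ 1,\dots,1), \tag{7}$$

*with $f_2$ nondecreasing in both variables, which satisfies $C$ and for which* $\mathrm{NCP}(f)$ *is strictly feasible and unsolvable.*

**Proof.** Choose $\rho>0$ and a finite $\delta$ with $0<\delta\le\operatorname{cap}(\rho)$. For $(\xi,r)\in\mathbb R^2$, let $V(\xi,r)$ be the infimum of the costs of chains from $\rho$ with last radius at most $r$ and total weight at least $\xi$. We allow the chain with $N=0$, of cost and weight zero, and set $\inf\emptyset=\infty$. Put $W=\min(V,\delta)$.

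The function $W$ is nondecreasing in $\xi$ and nonincreasing in $r$, hence Lebesgue measurable. It equals $\delta$ for $\xi\ge1$, and it vanishes when $\xi\le0$ and $r\ge\rho$. We claim that

$$(r'-r)\big(W(\xi',r')-W(\xi,r)\big)\le\psi\big(R,(\xi'-\xi)^2\big)\quad\text{if }R>0\text{ and }r,r'\le R. \tag{8}$$

By symmetry we may assume $r<r'$. The claim is trivial if $W(\xi,r)=\delta$. Otherwise, take a nearly optimal chain for $(\xi,r)$ and append the radius $r'$ with weight $|\xi'-\xi|$. The new step has length at least $r'-r$, which proves (8).

Let $\widetilde W$ be the convolution of $W$ with a smooth probability density supported in $[0,1]^2$. It is an average of the functions $W(\xi-\alpha,r-\beta)$ with $\alpha,\beta\in[0,1]$, so it also satisfies (8). It equals $\delta$ for $\xi\ge2$, and it vanishes when $\xi\le0$ and $r\ge\rho+1$. Define

$$f_2(x_1,x_2)=\tfrac14\delta-\tfrac12\widetilde W(2-x_1,x_2).$$

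For $x,y\in Q_R$ we have $a_1=(x_1-y_1)^2$ and $a_i=0$ for $i\ge3$, while (8) gives $-a_2\le\frac12\psi(R,a_1)$. So either $a_2\ge0$ or $0<-a_2<\psi(R,a_1)$. In both cases $a\in C_R$.

The point $(2,\rho+1,0,\dots,0)$ is strictly feasible. Since $f_1>0$, a solution must have $x_1=0$. But then $f_2=-\delta/4$. □

**Theorem 2.1.** *Let $C$ be a product condition in dimension $n\ge2$. Exactly one of the following holds.*

*(a) The gauge of $C$ is parabolic, and* $\mathrm{NCP}(f)$ *has a solution whenever it is strictly feasible and $f$ is a continuous map satisfying $C$.*

*(b) The gauge is not parabolic, and some $C^\infty$ $P_0$-map of the form* (7) *satisfies $C$ and gives a strictly feasible problem with no solution.*

**Proof.** The map in Lemma 2.2 is triangular, and each $f_i$ is nondecreasing in $x_i$, so it is a $P_0$-map. It remains to prove solvability when $\psi$ is parabolic.

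Let $u,v,\sigma$ be as in Lemma 2.1, and choose a positive integer $M\ge\max_i\sqrt{u_iv_i}$. Starting from $r_0=1+\|u\|_\infty$, concatenate $nM$ chains of weight $1$ whose total cost is less than $\sigma/2$. Assign $M$ of these chains to each index $i$, and reduce their weights until they sum to $\sqrt{u_iv_i}$.

If step $l$ is assigned to $i$ and has weight $h_l$, let $h^l$ be $h_l$ times the $i$th unit vector. Choose

$$\delta_l>\frac{\psi(r_l,h_l^2)}{r_l-r_{l-1}}\qquad\text{with}\qquad\sum_l\delta_l<\frac\sigma2.$$

Up to a permutation, each vector in Lemma 2.1(ii) equals $(t,-\delta_l(r_l-r_{l-1}),0,\dots,0)$ with $t\in\{0,h_l^2\}$. It therefore lies outside $C_{r_l}$, and the lemma applies.

A chain containing a step that ends at the radius $R$ costs at least $\psi(R,0)/R$. Parabolicity therefore gives $\liminf_{R\to\infty}\psi(R,0)/R=0$. Choose $R>r_N$ with $\psi(R,0)<\frac\sigma2(R-r_N)$. By (A2), some pair $(x^*,0)$ is admissible for $Q_R$. Lemma 2.1 excludes $\|x^*\|_\infty=R$, so $x^*$ solves (2) by (A3). □

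For conditions that do not depend on $r$, it is enough to exclude a single pattern of products.

**Corollary 2.1.** *Suppose that there are $t,m>0$ such that no $x,y\ge0$ and $i\ne j$ satisfy*

$$a_i(x,y)\le-m,\qquad a_j(x,y)\le t,\qquad a_l(x,y)\le0\quad(l\ne i,j). \tag{9}$$

*Then strict feasibility of* $\mathrm{NCP}(f)$ *implies solvability. Conversely, every product condition that is independent of $r$ and guarantees this implication excludes* (9) *for some $t,m>0$.*

**Proof.** The vectors without pattern (9) form a product condition with $\psi(r,t')\le m$ for $t'\le t$. Take $N$ with $N^{-2}\le t$. Chains with $N$ weights equal to $1/N$ and sufficiently long steps have arbitrarily small cost.

Conversely, if a condition contains $(t,-m,0,\dots,0)$ for all $t,m>0$, then every chain of weight $1$ has infinite cost. So a condition in case (a) omits one such vector. It then omits all permutations of that vector and everything below them. □

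**Remark 2.1.** The number $t$ in (9) may be arbitrarily small, whereas a single comparison with $u$ must control positive products as large as $u_if_i(u)$. The fact that only a planar section of $C$ matters recalls the Cottle–Guu characterization [2] of sufficient matrices through $2\times2$ principal submatrices of their principal pivot transforms.

## 3. Solvability of the complementarity problem

For most gauges of interest, parabolicity can be read off from a series.

**Lemma 3.1.** *Let $\psi$ be a finite gauge such that $\psi(r,t)/t$ is nonincreasing in $t>0$. Put*

$$e_k(\lambda)=\sup_{0\le h\le1}\big(h-\lambda2^{-k}\psi(2^k,h^2)\big)^+,\qquad k\ge1.$$

*Then $\psi$ is parabolic if and only if $\sum_ke_k(\lambda)=\infty$ for every $\lambda>0$.*

**Proof.** Suppose that all these series diverge, and fix $r,\lambda>0$. For each $k$ with $2^{k-1}\ge r$ and $e_k(\lambda)>0$, choose $h_k\in(0,1]$ with

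$$h_k-\lambda2^{-k}\psi(2^k,h_k^2)\ge e_k(\lambda)/2.$$

Then $\sum h_k=\infty$, so finitely many of these weights have a sum in $[1,2]$. Use them in a chain from $r$ with the radii $2^k$. The step ending at $2^k$ has length at least $2^{k-1}$, so the cost is at most $2\sum h_k/\lambda\le4/\lambda$. Since $\lambda$ is arbitrary, $\operatorname{cap}(r)=0$.

Conversely, suppose that $\sum_{k\ge k_0}e_k(\lambda)\le1/2$ for some $\lambda$ and $k_0$. Take a chain of weight $1$ from $2^{k_0}$. Group together the steps with $r_l\in(2^k,2^{k+1}]$, and let $H_k$ be their total weight. Their lengths sum to at most $2^{k+1}$. If $H_k>0$, each of these steps satisfies

$$\psi(r_l,h_l^2)\ge(h_l/H_k)^2\,\psi(2^k,H_k^2).$$

By the Cauchy–Schwarz inequality, the group costs at least

$$2^{-k-1}\psi(2^k,H_k^2)\ge\frac{H_k-e_k(\lambda)}{2\lambda}.$$

Summing over the groups gives $\operatorname{cap}(2^{k_0})\ge1/(4\lambda)$. □

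**Theorem 3.1.** *Let $n\ge2$ and let $\tau:[0,\infty)\to[0,\infty)$ be nondecreasing. Strict feasibility implies solvability for all continuous maps satisfying* (3) *if and only if*

$$\int_0^\infty\frac{dr}{1+\tau(r)}=\infty. \tag{10}$$

*The same holds for* (4). *Moreover, if $f$ satisfies* (3) *and $u$ is strictly feasible, then every solution $x^*$ satisfies*

$$\int_{\|u\|_\infty}^{\|x^*\|_\infty}\frac{dr}{1+\tau(r)}\le\frac{u^Tf(u)}{\min_if_i(u)}. \tag{11}$$

**Proof.** For $\psi=(1+\tau(r))t$, the number $e_k(\lambda)$ lies between two positive constant multiples of

$$\min\Big\{1,\ \frac{2^k}{\lambda(1+\tau(2^k))}\Big\}.$$

Since $\tau$ is nondecreasing, the series diverges exactly when (10) holds. Lemma 3.1 and Theorem 2.1 give both equivalences.

Suppose that (11) fails. Put $R=\|x^*\|_\infty$, $v=f(u)$ and $\sigma=\min_iv_i$. There are radii $\|u\|_\infty=r_0<\dots<r_N<R$ such that

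$$S:=\sum_l\frac{r_l-r_{l-1}}{1+\tau(r_l)}>\frac{u^Tv}{\sigma}.$$

Let $\theta_l$ be the $l$th summand divided by $S$, and put $h_i^l=\theta_l\sqrt{u_iv_i}$. Choose $\delta_l>\theta_lu^Tv/S$ with $\sum\delta_l<\sigma$. Then

$$\delta_l(r_l-r_{l-1})>(1+\tau(r_l))\sum_i(h_i^l)^2,$$

so Lemma 2.1 applies to condition (3). It gives $\psi(R,0)>0$, which is false. □

Thus the $P_*$-constant may grow like $r$ or $r\log r$, but not like $r(\log r)^{1+\varepsilon}$.

**Remark 3.1.** Under (10), the bound (11) is sharp. Put $\Phi(r)=\int_0^rds/(1+\tau(s))$. Fix $c>0$, $\eta\in(0,1)$ and $\Lambda\ge1$. Let $G$ be continuous and nondecreasing, equal to $0$ up to $c$ and to $1$ from $c+\eta$ on. Define

$$f(x)=\big(\Lambda(G(\xi)+\eta),\ G(\xi)-\eta\big),\qquad \xi=\Lambda x_1+\Phi(x_2).$$

For two points of $Q_r$ we have $a_1+\theta a_2\ge0$ with some $\theta\in[1/(1+\tau(r)),1]$, and this implies (4). Every solution has $x_1=0$ and $\Phi(x_2)>c$. With $u=((c+\eta)/\Lambda,0)$, both sides of (11) tend to $c$ as $\eta\to0$ and $\Lambda\to\infty$.

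**Remark 3.2.** Theorem 3.1 covers maps outside the earlier classes. Let $f(x)=(\xi-1,\,2-\xi)$ with $\xi=x_1-\log(1+x_2)$. As in Remark 3.1, it satisfies (4) with $\tau(r)=r$. Take

$$y=(1+\log(1+s),\,s),\qquad x=(3+\log(2+2s),\,2s+1).$$

As $s\to\infty$, the product $a_1$ is constant, while $a_2=-2(s+1)$, $f(y)^T(x-y)=s+1$ and $f(x)^T(x-y)\to-\infty$. So $f$ is not quasi-$P_*^M$ for any constant (see (12) below). Nor is it a $P(\tau,\alpha,\beta)$-map, which would require $(1+\tau)\max_ia_i+\min_ia_i\ge-\beta\|x-y\|^\alpha$ with $\alpha<1$.

The criterion also decides conditions that are not homogeneous in the products.

**Corollary 3.1.** *Let $\tau>0$ be nondecreasing and let $0<\gamma\le1$. The product condition*

$$\max_ia_i^-\le\tau(r)\big(\max_ia_i^+\big)^\gamma$$

*makes strict feasibility imply solvability if and only if*

$$\int_1^\infty\Big(\frac r{\tau(r)}\Big)^{1/(2\gamma-1)}\frac{dr}r=\infty\quad\text{when }\gamma>\tfrac12,\qquad
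\liminf_{r\to\infty}\frac{\tau(r)}r=0\quad\text{when }\gamma\le\tfrac12.$$

**Proof.** The gauge is $\tau(r)t^\gamma$. Put $b=\lambda2^{-k}\tau(2^k)$. For $\gamma>1/2$, the number $e_k(\lambda)$ is comparable to $\min\{1,b^{-1/(2\gamma-1)}\}$. For $\gamma\le1/2$, it equals $(1-b)^+$. Apply Lemma 3.1 and Theorem 2.1. □

Following [24], we call $f$ *quasi-$P_*^M$ on $Q_r$ with constant* $\tau(r)\ge0$ if, for all $x,y\in Q_r$,

$$f(y)^T(x-y)>\tau(r)\max_ia_i(x,y)\quad\Longrightarrow\quad f(x)^T(x-y)\ge0. \tag{12}$$

This is weaker than (4), and it is not a product condition. Its threshold turns out to be strictly lower than (10). Part (a) below is a direct extension of the existence theorem of [24], and part (b) shows that it goes no further.

**Theorem 3.2.** *(a) If* (12) *holds for every $r$ and $\liminf_{r\to\infty}\tau(r)/r=0$, then strict feasibility implies solvability.*

*(b) For every $c>0$, there is a $C^1$ $P$-function on $\mathbb R^2_+$ satisfying* (12) *with $\tau(r)=7+cr$ whose complementarity problem is strictly feasible and unsolvable.*

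**Proof.** (a) By continuity, there is a closed ball $U$ of positive radius consisting of strictly feasible points. Choose $R$ such that $U\subset Q_R$ and

$$R\min_if_i(u)>(1+\tau(R))\,u^Tf(u)\quad\text{for all }u\in U.$$

Let $(x,0)$ be admissible for $Q_R$. By (A3) we may assume $\|x\|_\infty=R$. For $u\in U$ we have

$$a_i(x,u)\le u_if_i(u),\qquad f(u)^T(x-u)\ge R\min_if_i(u)-u^Tf(u).$$

Hence (12) gives $f(x)^T(x-u)\ge0$, and admissibility gives the opposite inequality. Equality for all $u\in U$ forces $f(x)=0$, so $x$ is a solution.

(b) Put $t(x)=x_1-1/(1+x_2)$ and

$$f(x)=\big(1+x_1,\ t(x)|t(x)|\big).$$

This map is triangular and each $f_i$ is strictly increasing in $x_i$, so it is a $P$-function. The point $(2,0)$ is strictly feasible. A solution would have $x_1=0$ and hence $f_2<0$, so none exists.

We show that (12) holds with $\tau(r)=7(1+r)$. Suppose that it fails for $x,y\in Q_r$. Since $a_1\ge0$, we get

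$$f(y)^T(x-y)>0>f(x)^T(x-y),\qquad -a_2>7(1+r)a_1. \tag{13}$$

These inequalities are symmetric in $x$ and $y$. As $a_2<0$, we may assume that $\Delta=x_2-y_2>0$ and $t(x)<t(y)$. With $\delta=y_1-x_1$, we have

$$0<t(y)-t(x)=\delta-\frac{\Delta}{(1+x_2)(1+y_2)}.$$

So $t(y)-t(x)\le\delta$ and $\Delta\le(1+r)^2\delta$.

The inequality $f(y)^T(x-y)>0$ forces $t(y)>0$. Writing $m=t(x)^+$, we obtain $f_2(y)-f_2(x)\le2m\delta+\delta^2$. The inequality $f(x)^T(x-y)<0$ gives $m^2\Delta\le(2+m)\delta$. Thus $m\Delta\le3\delta$ if $m\ge1$, and $(m\Delta)^2\le3\delta\Delta\le3(1+r)^2\delta^2$ if $m\le1$. In both cases,

$$-a_2\le2m\Delta\delta+\Delta\delta^2\le7(1+r)\delta^2=7(1+r)a_1,$$

contrary to (13).

Finally, $x\mapsto f(cx/7)$ satisfies (12) with $\tau(r)=7+cr$ and keeps the other properties. □

Beyond the threshold (10), exceptional families still decide solvability. An *exceptional family of elements* consists of points $x^\nu\ge0$ with $\|x^\nu\|\to\infty$ and numbers $\mu_\nu>0$ such that $f(x^\nu)+\mu_\nu x^\nu$ is nonnegative and orthogonal to $x^\nu$. Every unsolvable continuous problem (2) has such a family [8].

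**Theorem 3.3.** *Let $f$ satisfy* (3) *with a finite nondecreasing function $\tau$ of arbitrary growth. Then* $\mathrm{NCP}(f)$ *has a solution if and only if it has no exceptional family of elements.*

**Proof.** Suppose that there are both a solution $\bar x$ and a family. Passing to a subsequence, we may assume that $x_i^\nu\to\infty$ for $i$ in a nonempty set $I$, and that $x_j^\nu\le\rho$ for $j\notin I$, where $\rho\ge\|\bar x\|_\infty$. Write $x=x^\nu$ and $\mu=\mu_\nu$, with $\nu$ large. Complementarity gives

$$a_j(x,\bar x)\le\mu x_j(\bar x_j-x_j)\le\mu\bar x_j^2/4,\qquad f_i(x)=-\mu x_i\quad(i\in I).$$

Let $B$ be the box with opposite corners $\bar x$ and $x$. Put $w_j=f_j(x)$ for $j\notin I$ and $w_i=-\mu x_i/2$ for $i\in I$. By (A2), choose $(y,w)$ admissible for $B\cap Q_{\rho+1}$. By (A1),

$$a_j(y,\bar x)\le\mu\bar x_j^2/4\quad(j\notin I),\qquad a_i(y,\bar x)\le-\mu x_i(y_i-\bar x_i)/2\le0\quad(i\in I).$$

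If $y_i=\rho+1$ for some $i\in I$, then (3) gives $x_i\le(1+\tau(\rho+1))\|\bar x\|^2/2$, which is false for large $\nu$. So $(y,w)$ is admissible for $B$ by (A3). Now (A1) gives $a_j(y,x)\le0$ for $j\notin I$ and $a_i(y,x)<0$ for $i\in I$. This contradicts (3). □

## 4. Solvability of the generalized variational inequality

We now allow two maps, vector blocks, and a $P_*$-constant that varies from point to point. Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}$, and let subscripts denote blocks. For continuous $f,g:\mathbb R^n\to\mathbb R^n$, put $p=(g,f)$ and

$$a_j(x,y)=(g_j(x)-g_j(y))^T(f_j(x)-f_j(y)).$$

**Definition 4.1.** Let $k:\mathbb R^n\to[1,\infty)$ be continuous. We call $p$ a *locally $P_*$ pair with bound $k$* if every $x$ has a neighborhood $U_x$ on which $p$ is injective and

$$\sum_ja_j(y,y')^-\le k(x)\sum_ja_j(y,y')^+\qquad(y,y'\in U_x). \tag{14}$$

The *weighted length* of a path $\gamma$ is the integral of $1/k(\gamma)$ with respect to the arc length of $p\circ\gamma$. It is infinite if $p\circ\gamma$ is not rectifiable. Let $d(x,y)$ be the infimum of the weighted lengths of paths from $x$ to $y$. The pair is *complete* if every set $\{y:d(x,y)\le L\}$, $L<\infty$, is bounded.

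A local version of (4) gives (14) with $k=1+\tau$. The pair is complete, for example, if $\|p(x)\|\to\infty$ as $\|x\|\to\infty$ and $k(x)\le1+\tau(\|p(x)\|)$ for a continuous $\tau$ satisfying (10).

We shrink $U_x$ so that $k\ge k(x)/2$ on it, and we use Minty's coordinates [14]

$$s=g+f,\qquad z=g-f.$$

If $\Delta$ denotes the difference of values at two points, then

$$4a_j=\|\Delta s_j\|^2-\|\Delta z_j\|^2,\qquad 2\|\Delta p\|^2=\|\Delta s\|^2+\|\Delta z\|^2.$$

The function $t\mapsto k(x)t^+-t^-$ is increasing, and its value at $\alpha-\beta$ is at most $k(x)\alpha-\beta$ when $\alpha,\beta\ge0$. Hence, for two points of $U_x$ and nonnegative $\alpha_j,\beta_j$,

$$4a_j\le\alpha_j-\beta_j\ \text{ for all }j\quad\Longrightarrow\quad\sum_j\beta_j\le k(x)\sum_j\alpha_j. \tag{15}$$

We also need the following theorem of Plastock [17]. A local homeomorphism $h:\mathbb R^n\to\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$ if every path $\gamma:[0,1)\to\mathbb R^n$ with $h\circ\gamma$ affine has a cluster point as $t\to1$.

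**Lemma 4.1.** *Let $p$ be a complete locally $P_*$ pair.*

*(a) If $T(z)=(T_1(z_1),\dots,T_m(z_m))$, where each $T_j$ is Lipschitz with constant $\lambda<1$, then $h=s-T(z)$ is a homeomorphism of $\mathbb R^n$.*

*(b) The function $d$ is finite and continuous.*

*(c) If for every $j$ either $s_j(x)=s_j(y)$ or $a_j(x,y)<0$, then $x=y$.*

**Proof.** From $\|\Delta s_j\|\le\lambda\|\Delta z_j\|+\|\Delta h_j\|$ and convexity of the square, we get

$$4a_j\le\frac{\|\Delta h_j\|^2}{1-\lambda}-(1-\lambda)\|\Delta z_j\|^2.$$

By (15), $\|\Delta z\|\le\sqrt{k(x)}\,\|\Delta h\|/(1-\lambda)$ on $U_x$. (A sharp bound of this kind for matrices is proved in [12].) Therefore

$$\|\Delta p\|\le c_\lambda\sqrt{k(x)}\,\|\Delta h\|\quad\text{on }U_x, \tag{16}$$

where $c_\lambda$ depends only on $\lambda$. So $h$ is locally injective, and it is a local homeomorphism by invariance of domain.

Let $h\circ\gamma$ be affine. Divide $\gamma|_{[0,t]}$ into finitely many pieces, each lying in some $U_x$. By (16),

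$$d(\gamma(0),\gamma(t))\le2c_\lambda\|h(\gamma(t))-h(\gamma(0))\|.$$

Completeness shows that $\gamma$ is bounded, and Plastock's theorem gives (a). For $T=0$, the same estimate gives $d(x,y)\le2c_0\|s(x)-s(y)\|$, which proves (b).

In case (c), each block admits a linear map $T_j$ of norm less than $1$ with $T_j\Delta z_j=\Delta s_j$. Then $h(x)=h(y)$, and (a) applies. □

Let $\varphi(y)=\sum_j\varphi_j(y_j)$, where each $\varphi_j$ is a closed proper convex function with conjugate $\varphi_j^*$. We consider the inclusion

$$-f(x)\in\partial\varphi(g(x)), \tag{17}$$

which is (1) when $\varphi$ is the indicator function of $K=K_1\times\dots\times K_m$. Put

$$\Omega_j=\operatorname{int}\operatorname{dom}\varphi_j\times(-\operatorname{int}\operatorname{dom}\varphi_j^*).$$

A point $u$ is *strictly feasible* for (17) if $p_j(u)=(g_j(u),f_j(u))\in\Omega_j$ for every $j$.

The next lemma says that some blocks can be moved at will while the others remain strictly feasible. Its proof uses a perturbed minimization in the spirit of Ekeland [4].

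**Lemma 4.2.** *Let $p$ be a complete locally $P_*$ pair with a strictly feasible point $u$. Partition the blocks into sets $I$ and $J$, and let $\Sigma$ be a bounded subset of $\prod_{j\in J}\mathbb R^{n_j}$. Then there is a compact set $X$ such that $\Sigma\subset s_J(X)$ and $p_i(X)\subset\Omega_i$ for all $i\in I$.*

**Proof.** For $i\in I$, let $D_i$ be the recession cone of $\operatorname{cl}\operatorname{dom}\varphi_i$, and let $D_i^*$ be its dual cone. The cone $-D_i^*$ is the closure of the set of vectors $b$ for which $b^Ty$ is bounded above on $\operatorname{dom}\varphi_i$ [18, Corollary 14.2.1]. Adding such a vector preserves $\operatorname{dom}\varphi_i^*$. Consequently,

$$\Omega_i+(D_i\times D_i^*)\subset\Omega_i.$$

Put $D=\prod_{i\in I}(D_i\times D_i^*)$ and $A=p_I(u)+D$. For some $\eta>0$, the closed $\eta$-neighborhood of $A$ lies in $\prod_{i\in I}\Omega_i$.

Let $H=\sup_{\sigma\in\Sigma}\|s_J(u)-\sigma\|$, and choose $c\in(0,1)$ with $4cH\le\eta$. For $\sigma\in\Sigma$, define

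$$E(x)=\|s_J(x)-\sigma\|+\frac1{4c}\operatorname{dist}(p_I(x),A)+\frac c8\,d(u,x).$$

By completeness and Lemma 4.1(b), $E$ has a minimizer $x$. Since $E(x)\le E(u)\le H$, it belongs to the compact set

$$X=\{y:\ d(u,y)\le8H/c,\ \operatorname{dist}(p_I(y),A)\le\eta\}.$$

It remains to prove that $s_J(x)=\sigma$.

Suppose otherwise. Write $k=k(x)$ and $\lambda=1-c^2/k$. Let $\Pi_i$ be the projection onto $D_i$, and let $R_i=2\Pi_i-\mathrm{id}$, which is nonexpansive and fixes $0$. Apply Lemma 4.1(a) with

$$T_j=0\quad(j\in J),\qquad T_i(\zeta)=\lambda R_i(\zeta-z_i(x))\quad(i\in I).$$

Keep $h_I$ fixed, and move $h_J=s_J$ a distance $\varepsilon$ along the segment towards $\sigma$. For small $\varepsilon>0$, the inverse image of this segment is a path in $U_x$ from $x$ to a point $x'$.

For any two points of this path we have $\|\Delta s_i\|\le\lambda\|\Delta z_i\|$ for $i\in I$. Hence

$$4a_i\le-\frac{c^2}k\|\Delta z_i\|^2\quad(i\in I),\qquad
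4a_j\le\|\Delta s_j\|^2-\frac{c^2}k\|\Delta z_j\|^2\quad(j\in J).$$

By (15), $\|\Delta z\|\le(k/c)\|\Delta s_J\|$, and so $\|\Delta p\|\le2(k/c)\|\Delta s_J\|$. It follows that

$$d(x,x')\le4\varepsilon/c.$$

Now let $\Delta$ denote the value at $x'$ minus the value at $x$. For $i\in I$ we have $\Delta s_i=\lambda R_i(\Delta z_i)$, and therefore

$$(\Delta g_i,\Delta f_i)=\big(\Pi_i(\Delta z_i),\ \Pi_i(\Delta z_i)-\Delta z_i\big)-\frac{1-\lambda}2\big(R_i(\Delta z_i),R_i(\Delta z_i)\big).$$

The first term lies in $D_i\times D_i^*$. Thus $\operatorname{dist}(\Delta p_I,D)\le(1-\lambda)\|\Delta z\|\le c\varepsilon$. Since $A+D\subset A$,

$$E(x')-E(x)\le-\varepsilon+\frac\varepsilon4+\frac\varepsilon2<0.$$

This contradicts the choice of $x$. □

**Theorem 4.1.** *Let $p=(g,f)$ be a complete locally $P_*$ pair. If* (17) *has a strictly feasible point, then its solution set is nonempty and compact.*

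**Proof.** Let $S=2\operatorname{prox}_\varphi-\mathrm{id}$. This map acts blockwise, each block is nonexpansive, and (17) is equivalent to $s(x)=S(z(x))$. Put

$$Z=\{x:\ s(x)=\lambda S(z(x))\text{ for some }\lambda\in[0,1]\}.$$

By Lemma 4.1(a), the equation has a solution for each $\lambda<1$. If $Z$ is bounded, a cluster point of these solutions as $\lambda\to1$ solves (17), and the solution set is a closed subset of $Z$. So it suffices to prove that $Z$ is bounded.

Suppose that $x^\nu\in Z$, with parameters $\lambda_\nu$, and that $\|x^\nu\|\to\infty$. Pass to a subsequence such that $z_j(x^\nu)$ is bounded for $j\in J$ and $\|z_i(x^\nu)\|\to\infty$ for all remaining blocks $i\in I$. Then $s_J(x^\nu)$ is bounded. Lemma 4.2 gives a compact set $X$ and points $y^\nu\in X$ with $s_J(y^\nu)=s_J(x^\nu)$.

Fix $i\in I$. Write $\zeta=z_i(x^\nu)$, and let $\hat g,\hat f,\hat s,\hat z$ be the $i$th blocks of $g,f,s,z$ at $y^\nu$. By convexity,

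$$4a_i(x^\nu,y^\nu)\le\lambda_\nu\big(\|S_i(\zeta)-\hat s\|^2-\|\zeta-\hat z\|^2\big)+(1-\lambda_\nu)\big(\|\hat s\|^2-\|\zeta-\hat z\|^2\big). \tag{18}$$

The second bracket tends to $-\infty$.

For the first, put $\xi=\operatorname{prox}_{\varphi_i}(\zeta)$ and $\omega=\xi-\zeta$, so that $-\omega\in\partial\varphi_i(\xi)$. The bracket equals $4(\xi-\hat g)^T(\omega-\hat f)$, and Fenchel's equality gives

$$(\xi-\hat g)^T(\omega-\hat f)=\hat g^T\hat f-\big[\varphi_i(\xi)+\xi^T\hat f\big]-\big[\varphi_i^*(-\omega)+\hat g^T\omega\big].$$

The points $(\hat g,\hat f)$ lie in a compact subset of $\Omega_i$. So there are $\eta,M>0$, independent of $\nu$, such that $\varphi_i(\hat g+e)\le M$ and $\varphi_i^*(-\hat f+e)\le M$ whenever $\|e\|\le\eta$. By Fenchel's inequality, the two square brackets are at least $\eta\|\xi\|-M$ and $\eta\|\omega\|-M$. Since $\|\xi\|+\|\omega\|\ge\|\zeta\|$, the first bracket in (18) also tends to $-\infty$.

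Hence $a_i(x^\nu,y^\nu)<0$ for all $i\in I$ and large $\nu$. Lemma 4.1(c) gives $x^\nu=y^\nu\in X$, a contradiction. □

Below, $K=K_1\times\dots\times K_m$ is a product of closed convex sets with nonempty interiors, and $K_\infty^*$ is the dual of its recession cone.

**Corollary 4.1.** *Let $(g,f)$ be a complete locally $P_*$ pair. If $g(u)\in\operatorname{int}K$ and $f(u)\in\operatorname{int}K_\infty^*$ for some $u$, then* $\mathrm{GVI}(K,f,g)$ *has a nonempty compact solution set. If moreover $K=\mathbb R^n_+$ and the blocks are scalar, then for every vector $\mu>0$ there is a point $x$ with $g(x)>0$ and $g_i(x)f_i(x)=\mu_i$ for all $i$.*

**Proof.** Apply Theorem 4.1 to the indicator function of $K$, and then to $\varphi(y)=-\sum_i\mu_i\log y_i$. □

For smooth maps, this yields a test that involves only the Jacobian.

**Corollary 4.2.** *Let $F$ be $C^1$ near $K$, and let $\tau\ge0$ be continuous and satisfy* (10). *Suppose that, for every $x\in K$ and $v\ne0$, the numbers $b_j=v_j^T(F'(x)v)_j$ satisfy*

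$$\max_jb_j>0,\qquad\sum_jb_j^-\le(1+\tau(\|x\|))\sum_jb_j^+. \tag{19}$$

*If $F(u)\in\operatorname{int}K_\infty^*$ for some $u\in K$, then* $\mathrm{VI}(K,F)$ *has a solution. If moreover $K=\mathbb R^n_+$ with scalar blocks, then the system $x>0$, $x_iF_i(x)=\mu_i$ $(i=1,\dots,n)$ is solvable for every $\mu>0$.*

**Proof.** Put $k_0(x)=2(1+\tau(\|x\|))$. For fixed $x\in K$, condition (19) bounds $k_0(x)\sum b_j^+-\sum b_j^-$ below by a positive multiple of $\|v\|^2$. Since $F$ is $C^1$, the pair $(\mathrm{id},F)$ satisfies (14) near $x$ with the constant $k_0(x)$.

Let $g$ be the projection onto $K$, and put $f(x)=F(g(x))+x-g(x)$. The pair $(g,f)$ is injective. The term $x-g(x)$ only increases each product $a_j$. So $(g,f)$ is a locally $P_*$ pair with bound $k_0\circ g$.

Along paths of weighted length at most $L$ from a given point, (10) bounds $g$ uniformly. This bounds $k_0\circ g$, then $f$, and finally $x=f-F(g)+g$. Thus the pair is complete.

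By continuity we may take $u\in\operatorname{int}K$, where $g(u)=u$ and $f(u)=F(u)$. Corollary 4.1 now applies. If $x$ solves (1), then $-F(g(x))=-f(x)+(x-g(x))$ is normal to $K$ at $g(x)$, so $g(x)$ solves $\mathrm{VI}(K,F)$. The last assertion follows because $g(x)>0$ implies $g(x)=x$ and $f(x)=F(x)$. □

**Remark 4.1.** Condition (10) cannot be weakened among nondecreasing bounds $\tau$. Let $\tau$ be continuous and nondecreasing, let $\Phi$ be as in Remark 3.1, and suppose that $\Phi(\infty)<\infty$. On $\mathbb R^2_+$, take

$$F(x)=\big(1+2x_1+\Phi(x_2),\ x_1+\Phi(x_2)-\Phi(\infty)\big).$$

With $\theta=\Phi'(x_2)$ we have $b_1+\theta b_2=v_1^2+(v_1+\theta v_2)^2>0$, so (19) holds. The problem is strictly feasible and has no solution.

**Remark 4.2.** Suppose that $\sum_j\rho_j(x)b_j>0$ for all $v\ne0$, with positive weights $\rho_j(x)$. Then (19) holds as soon as $\max_j\rho_j(x)/\min_j\rho_j(x)\le1+\tau(\|x\|)$. For a convex game with constant weights, this is Rosen's Jacobian condition [19]. Under strict feasibility, Corollary 4.2 therefore gives an equilibrium on unbounded strategy sets when the weights depend on the state and their ratio grows at most linearly.

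## 5. Conclusions

- A product condition makes strict feasibility imply solvability exactly when its gauge is parabolic. Otherwise there is a smooth counterexample with two active variables.
- For $P_*$-maps with a nondecreasing bound $\tau(r)$, the criterion is $\int^\infty dr/(1+\tau(r))=\infty$, and (11) is a sharp bound on the solutions. At every growth rate, solvability is equivalent to the absence of an exceptional family of elements.
- For strictly feasible quasi-$P_*^M$ problems, sublinear growth of the constant suffices and linear growth does not. General conditions of quasi type are not covered by Theorem 2.1.
- Strictly feasible generalized variational inequalities over products of convex sets are solvable for complete locally $P_*$ pairs. Completeness has been shown to be sharp only among nondecreasing radial bounds.
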